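\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Dc}{\Delta_{\mathrm{cv}}}
\newcommand{\Dt}{\Delta_{\mathrm{tv}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{\bf Joint normality of covariate-adjusted estimators in $2^K$ factorial designs with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which growing sets of factorial effects have jointly normal estimators under complete randomization of $N$ units, with or without covariate adjustment. For bounded data and up to $N^{2/3-\delta}$ effects, the necessary and sufficient condition is that every column of the model matrix is a product of three of the chosen columns in $o(N)$ ways. We also find exactly when the fixed-$K$ limit of the adjusted estimator, and of its leave-one-out version, remains valid.
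\end{abstract}

\textbf{Keywords:} Potential outcome; Regression adjustment; High-dimensional central limit theorem; Stein's method

\section{Introduction}

The $2^K-1$ effects of a factorial experiment can be estimated from the randomization alone, without a model for the outcomes \citep{Dasgupta}. Building on \citet{Lin}, \citet{Lu} adjusted for covariates by fitting one slope for each treatment combination. His main theorem fixes $K$ and one effect, and gives the normal limits of the unadjusted and adjusted estimators. In practice many effects are examined together, and their number doubles with each new factor. This calls for the joint distribution of $d$ estimators when $K$ and $d$ grow with the sample size $N$.

Joint limits for a fixed number of treatments are known \citep{LiDing,ZhaoDing,Liu}, as are two-arm limits with many covariates \citep{LeiDing,LuYangWang}. The closest work is \citet{ShiDing}. Their Berry--Esseen bounds for the unadjusted estimator allow many small treatment groups, at the price of a power of $d$ in the multivariate case. For independent sums, the bound of \citet{FangKoike} over convex sets permits $d$ up to about $N^{2/5}$. Recently \citet{Ling} obtained the third-moment bound with an absolute constant, \citet{Zhilova} obtained sharp worst-case bounds under moment constraints, and \citet{Choudhury} studied the optimal growth of $d$. The third- and fourth-moment Lyapunov ratios are small only if $d=o(N^{1/2})$, and they do not reflect which effects are chosen. Moreover, the adjusted estimator is nonlinear in the assignment, and its nonlinear part is not negligible when the groups are small.

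We show that joint normality is governed by a count $T$: the largest number of ways to write one column of the model matrix as a product of three chosen columns. For bounded data and $d\le N^{2/3-\delta}$, the unadjusted and adjusted estimators are jointly normal, in the sense of Section~\ref{sec:notation}, if and only if $T=o(N)$. This holds for any replication, including one unit per treatment combination. It covers sets of effects far larger than $N^{1/2}$, and the exponent $2/3$ cannot be raised. With the centering and covariance of \citet{Lu}, his estimator is jointly normal for all $2^K-1$ effects if and only if $4^K=o(N)$. Its leave-one-out version has that same limit if and only if $T=o(N)$ and $d=o(N^2/4^K)$, which allows up to $o(N^{4/7})$ effects. The converses are proved for balanced designs. Our criterion resembles the subgraph counts that \citet{Brennan} found for Wishart matrices.

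Section~\ref{sec:design} describes the design and defines $T$. Section~\ref{sec:adjust} defines the adjusted estimators. Section~\ref{sec:asymp} contains the results and their proofs. Section~\ref{sec:end} discusses limitations and open questions.

\section{Randomization Inference for Sets of Factorial Effects}\label{sec:design}

\subsection{$2^K$ factorial designs}

Let $J=2^K$ and let $z_1,\ldots,z_J$ list the treatment combinations $\{-1,1\}^K$, which we call cells. The model matrix $(h_{jl})$ has one column $h_l$, $0\le l<J$, for each subset of the factors. The entry $h_{jl}$ is the product of the levels of those factors in $z_j$, and the size of the subset is the order of $l$. The empty subset gives $h_0=(1,\ldots,1)'$. The columns are orthogonal. The entrywise product of $h_l$ and $h_{l'}$ is the column $h_{l\oplus l'}$ of the symmetric difference of the two subsets.

Fix a set $A\subset\{1,\ldots,J-1\}$ of $d\ge1$ effects, and define
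\[
T_q(s)=\#\{(l_1,\ldots,l_q)\in A^q:\ l_1\oplus\cdots\oplus l_q=s\},\qquad T=\max_{0\le s<J}T_3(s).
\]
The counts $T_3(s)$ sum to $d^3$, and two entries of a triple determine the third. Hence
\begin{equation}\label{eq:T}
d^3/J\le T\le d^2 .
\end{equation}

\begin{example}\label{ex:sets}
The $K$ main effects have $T=3K-2$. The set of all effects has $T\ge T_3(0)=(J-1)(J-2)$. For every $d<J$ there is a set with $T=O(d^3/J+dK)$. To find one, select each effect independently with probability $\min\{1,4d/(J-1)\}$. For $s\ne0$, the count $T_2(s)/2$ is binomial with mean $O(d^2/J)$. By Chernoff's inequality and a union bound, with positive probability at least $d$ effects are selected and $\max_{s\ne0}T_2(s)=O(d^2/J+K)$. Keep $d$ of them, and use $T\le d+d\max_{s\ne0}T_2(s)$.
\end{example}

\subsection{Randomization-based inference}

Unit $i$ has a fixed potential outcome $Y_i(z_j)$ in cell $j$. Write $\bar Y(z_j)$ for the mean over the $N$ units and $y_{ij}=Y_i(z_j)-\bar Y(z_j)$. The units are partitioned uniformly at random into sets $S_1,\ldots,S_J$ of given sizes $n_j\ge1$, and $Y_i(z_j)$ is observed for $i\in S_j$. Put $n=N/J$. The design is balanced if every $n_j$ equals $n$.

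The factorial effects, and their estimators built from estimators $\hat Y_j$ of the cell means, are
\begin{equation}\label{eq:tau}
\tau(l)=\frac2J\sum_{j=1}^Jh_{jl}\bar Y(z_j),\qquad \hat\tau(l)=\frac2J\sum_{j=1}^Jh_{jl}\hat Y_j .
\end{equation}
We write $\tau$ and $\hat\tau$ for the vectors indexed by $l\in A$. The unadjusted estimator $\hat\tau_\rb$ uses $\hat Y_j^\rb=n_j^{-1}\sum_{i\in S_j}Y_i(z_j)$.

\section{Covariate Adjustment with Many Factors}\label{sec:adjust}

Let $x_i\in\mathbb R^p$ be the covariates, standardized so that $\sum_ix_i=0$ and $N^{-1}\sum_ix_ix_i'=I$. Let $\bar x_j$ be their mean over $S_j$. \citet{Lu} estimates the slope $\beta_j=N^{-1}\sum_ix_iy_{ij}$ by $\hat\beta_j=n_j^{-1}\sum_{i\in S_j}x_i\{Y_i(z_j)-\hat Y_j^\rb\}$, and uses
\[
\hat Y_j^\ca=\hat Y_j^\rb-\bar x_j'\hat\beta_j
=\hat Y_j^\rb-\frac1{n_j^3}\sum_{i_1,i_2,i_3\in S_j}x_{i_1}'x_{i_2}(y_{i_2j}-y_{i_3j}).
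\]
A known way to reduce the bias is to omit each unit from the slope that adjusts it \citep[e.g.,][]{Wu}. For $n_j\ge2$ this gives
\[
\hat Y_j^\lo=\hat Y_j^\rb-\frac1{n_j(n_j-1)^2}\sum_{\text{distinct }i_1,i_2,i_3\in S_j}x_{i_1}'x_{i_2}(y_{i_2j}-y_{i_3j}).
\]
Substitution in \eqref{eq:tau} defines $\hat\tau_\ca$ and $\hat\tau_\lo$.

Let $R_{ij}=y_{ij}-x_i'\beta_j$ and $\tilde\sigma_{jk}=(N-1)^{-1}\sum_iR_{ij}R_{ik}$. If these residuals were the outcomes, the covariance matrix of $N^{1/2}\hat\tau_\rb$ would be
\[
\Sigma_\res=\frac4{J^2}\Big(\sum_j\frac N{n_j}h_{jl}h_{jl'}\tilde\sigma_{jj}-\sum_{j,k}h_{jl}h_{kl'}\tilde\sigma_{jk}\Big)_{l,l'\in A}.
\]
Its diagonal is the finite-$N$ form of the adjusted variance in Theorem~1 of \citet{Lu}.

\section{Finite-Population Asymptotic Analysis}\label{sec:asymp}

\subsection{Notation and Assumptions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The contractions of a symmetric tensor $\kappa$ with vectors are $\kappa[x]$, $\kappa[x,y]$, and so on. For any one of the three estimators, let
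\[
U=N^{1/2}(\hat\tau-E\hat\tau),\qquad \Sigma=\Cov(U),\qquad G\sim N(0,\Sigma).
\]
The assumptions involve one number $M\ge2$.

\begin{assumption}\label{a1} For all $j$, $n/M\le n_j\le Mn$. \end{assumption}
\begin{assumption}\label{a2} For all $i$ and $j$, $|y_{ij}|\le M$ and $|x_i|\le M$. \end{assumption}
\begin{assumption}\label{a3} The eigenvalues of $\Sigma$ are at least $1/M$. \end{assumption}

Assumptions \ref{a1} and \ref{a2} are in force throughout this section. Fix $\delta\in(0,2/3)$. The notation $a\lesssim b$, or $a=O(b)$, means $|a|\le CM^Cb$, where $C$ depends only on $\delta$. Put
\[
\theta=(T/N)^{1/2},\qquad \rho=(d/N)^{1/2}\le1,\qquad \eta=N^{-\delta/2},\qquad \epsilon=N^{-1/6}.
\]

Let $Z$ be a standard normal vector independent of everything else, and let $\TV$ denote total variation distance. We compare random vectors by
\[
\Dc(X,Y)=\sup_{B\text{ convex Borel}}|P(X\in B)-P(Y\in B)|,\qquad
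\Dt(X,Y)=\TV(X+\epsilon Z,\,Y+\epsilon Z),
\]
and set $\Delta=\Dc+\Dt$. The first distance covers rectangles, ellipsoids and all other convex confidence regions. The second covers all Borel sets after a vanishing perturbation, which is needed because $U$ is discrete. Along a sequence of designs with $N\to\infty$, we call an estimator \emph{jointly normal on $A$} if $\Delta(U,G)\to0$ for every sequence of populations that satisfies Assumptions \ref{a1}--\ref{a3} with a fixed $M$.

We use the following standard consequence of Pinsker's inequality, in which $C$ is absolute:
\begin{equation}\label{eq:gauss}
\TV\{N(a,\Sigma_1),N(0,\Sigma_0)\}\le C\big(|\Sigma_0^{-1/2}a|+|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I|\big).
\end{equation}

For a function $F$ of the partition, let $F^{ab}$ be its value after units $a$ and $b$ are exchanged, and let $D_{ab}F=F^{ab}-F$. Let $\mu_j$ be the uniform distribution on $S_j$. A \emph{cell statistic} of cell $j$ is a variable
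\[
g=n\,\mu_j^{\otimes r}(w)=\frac n{n_j^r}\sum_{i_1,\ldots,i_r\in S_j}w(i_1,\ldots,i_r),
\]
where the kernel $w$ is nonrandom, $\max|w|\lesssim1$, and $r$ is bounded in terms of $\delta$. For all three estimators, $\xi_j=2n(\hat Y_j-E\hat Y_j)$ is a cell statistic with $r=3$, and
\begin{equation}\label{eq:U}
U=\sum_j\xi_ju_j,\qquad u_j=N^{-1/2}(h_{jl})_{l\in A},\qquad |u_j|=\rho,\qquad n\sum_ju_ju_j'=I.
\end{equation}

\subsection{Useful Lemmas}

The first lemma collects classical facts about random permutations.

\begin{lemma}\label{l:perm}
Let $\Gamma(F)=(4N)^{-1}\sum_{a,b}|D_{ab}F|^2$.

(a) For vector-valued $F$, $E|F-EF|^2\le E\Gamma(F)$.

(b) If $F$ is real, $EF=0$ and $\Gamma(F)\le\sigma^2$ always, then $EF^6\le171\sigma^6$.

(c) Let $b(i,k)$ be an $N\times N$ array of vectors whose rows and columns sum to zero, with $N\ge3$. For a uniform permutation $\pi$, the sum $F=\sum_ib(i,\pi(i))$ has mean zero and
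\[
EF^{\otimes2}=\frac1{N-1}\sum_{i,k}b(i,k)^{\otimes2},\qquad
EF^{\otimes3}=\frac N{(N-1)(N-2)}\sum_{i,k}b(i,k)^{\otimes3}.
\]
\end{lemma}

\begin{proof}
Part (a) restates the theorem of \citet{DS} that the walk which exchanges two independent uniform units has spectral gap $2/N$.

For (b), note that $(D_{ab}F^k)^2\le k^2(D_{ab}F)^2\{F^{2k-2}+(F^{ab})^{2k-2}\}$. An exchange preserves the law of the partition, so (a) gives $\Var(F^k)\le2k^2\sigma^2EF^{2k-2}$. Thus $EF^4\le9\sigma^4$ and $EF^6\le EF^2EF^4+162\sigma^6$.

For (c), polarization reduces the claim to scalars. Terms of $EF^2$ with one and two distinct rows contribute $\sum b^2$ times $1/N$ and $1/\{N(N-1)\}$. Terms of $EF^3$ with one, two and three distinct rows contribute $\sum b^3$ times $1/N$, $3/\{N(N-1)\}$ and $4/\{N(N-1)(N-2)\}$.
\end{proof}

The second lemma gives a covariance identity that can be iterated without leaving the class of cell statistics. The idea of obtaining such an identity from the Poisson equation of a Markov chain is taken from \citet{Chatterjee}.

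\begin{lemma}\label{l:cell}
Let $g,g_1,\ldots,g_q$ be cell statistics of cell $j$, with $q$ bounded in terms of $\delta$.

(a) For $a\in S_j$ and $b\notin S_j$, we have $D_{ab}g=\mu_j^{\otimes r}(w_{ab})$ with nonrandom kernels $w_{ab}=O(1)$. In particular $|D_{ab}g|\lesssim1$. Moreover, $N^{-1}\sum_{a\in S_j,b\notin S_j}\prod_{i\le q}D_{ab}g_i$ is a cell statistic.

(b) There is a cell statistic $g^\circ$ such that, for every $F$,
\begin{equation}\label{eq:cov}
\Cov(g,F)=\frac1{2N}E\sum_{a\in S_j,\,b\notin S_j}D_{ab}g^\circ\,D_{ab}F .
\end{equation}
\end{lemma}

\begin{proof}
(a) The exchange moves mass $1/n_j$ in $\mu_j$ from $a$ to $b$. Expand the $r$-fold product measure. Each new term has a factor $1/n_j\le M/n$, and adding dummy arguments gives the stated form. The product of the $D_{ab}g_i$ is therefore also an average of a bounded kernel. Finally,
\[
\frac1N\sum_{a\in S_j}\sum_{b\notin S_j}=n_j\int\mu_j(da)\Big\{\frac1N\sum_{b=1}^N-\frac{n_j}N\int\mu_j(db)\Big\}.
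\]

(b) Let $\mathcal L=(2N)^{-1}\sum_{a,b}D_{ab}$. Then $\mathcal Lg=n\mu_j^{\otimes r}(\mathcal Lw)$, where on kernels $\mathcal L$ generates the chain on $r$-tuples that applies each transposition at rate $1/N$. Its total jump rate is at most $r$.

The orbit of a tuple with $r'$ distinct entries has at least $N^{r'}/r!$ elements. Each of them can be reached in at most $r'$ jumps, and so has probability at least $e^{-r}N^{-r'}/r!$ at time one. Hence the time-one law dominates $e^{-r}(r!)^{-2}$ times the uniform law on the orbit. By Doeblin's argument, $e^{t\mathcal L}w$ converges uniformly to the orbit average $\bar w$, at an exponential rate depending only on $r$. Also $n\mu_j^{\otimes r}(\bar w)=Eg$.

The kernel $\int_0^\infty(e^{t\mathcal L}w-\bar w)\,dt$ thus defines a cell statistic $g^\circ$ with $-\mathcal Lg^\circ=g-Eg$. Reversibility gives $\Cov(g,F)=(4N)^{-1}\sum_{a,b}E(D_{ab}g^\circ D_{ab}F)$. Only pairs with exactly one unit in $S_j$ contribute.
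\end{proof}

The third lemma is where $T$ enters.

\begin{lemma}\label{l:geom}
For $c\in\mathbb R^J$ let $L_qc=\sum_jc_ju_j^{\otimes q}$. Then $\|L_q\|\le\rho^{q-1}n^{-1/2}$ for $q\ge1$, and $\|L_q\|\le\theta\rho^{q-3}(nN)^{-1/2}$ for $q\ge3$.
\end{lemma}

\begin{proof}
The matrix $L_q'L_q$ has entries $(u_j'u_k)^q=N^{-q}\sum_sT_q(s)h_{js}h_{ks}$. Its eigenvalues are therefore $JN^{-q}T_q(s)$. Now use $T_q(s)\le d^{q-1}$ and, for $q\ge3$, $T_q(s)\le d^{q-3}T$.
\end{proof}

\begin{lemma}\label{l:mom}
(a) We have $|D_{ab}U|\lesssim\rho$, $\|\Sigma\|\lesssim1$, and $E(x'U)^6\lesssim|x|^6$ for all $x$.

(b) If $f$ is convex and differentiable, then $\Var f(U)\lesssim E|\nabla f(U)|^2$.

(c) Let $\kappa$ be a symmetric tensor of order three and $\bar\kappa=E\kappa[U,U]$. Then
\[
E\big|\kappa[U,U]-\bar\kappa\big|^2\lesssim|\kappa|^2,\qquad \Var\big(\kappa[U,U,U]-3\bar\kappa'U\big)\lesssim|\kappa|^2 .
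\]
\end{lemma}

\begin{proof}
Write $D=D_{ab}U$. For $a\in S_j$ and $b\in S_k$ with $j\ne k$, we have $D=u_jD_{ab}\xi_j+u_kD_{ab}\xi_k$. So $|D|\lesssim\rho$, and \eqref{eq:U} shows that for every partition and every $x$,
\begin{equation}\label{eq:iso}
N^{-1}\sum_{a,b}(x'D_{ab}U)^2\lesssim|x|^2 .
\end{equation}
Lemma \ref{l:perm} now gives (a).

The increment of $f(U)$ is at most $|\nabla f(U)'D|+|\nabla f(U^{ab})'D|$ in absolute value. The increment of $\kappa[U,U]$ is $\kappa[U,D]+\kappa[U^{ab},D]$. The increment of the cubic is
\[
\tfrac32(\kappa[U,U]-\bar\kappa)'D+\tfrac32(\kappa[U^{ab},U^{ab}]-\bar\kappa)'D-\tfrac12\kappa[D,D,D].
\]
In each case the terms with $U$ and with $U^{ab}$ have the same second moment. Apply Lemma \ref{l:perm}(a) and \eqref{eq:iso} to the three functions in turn, using $E|\kappa[U]|^2\lesssim|\kappa|^2$ and $|\kappa[D,D,D]|\lesssim|\kappa[D]|$.
\end{proof}

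Under Assumption \ref{a3}, put $v_j=\Sigma^{-1/2}u_j$ and $V=\Sigma^{-1/2}U=\sum_j\xi_jv_j$. Lemmas \ref{l:geom} and \ref{l:mom} hold for $v_j$ and $V$ up to powers of $M$. In the next proof, $L_q$ is formed with the $v_j$. For a smooth map $\psi:\mathbb R^d\to\mathbb R^d$, let
\[
\cS(\psi)=E\{V'\psi(V)-\dv\psi(V)\},
\]
which would vanish if $V$ were standard normal. The next lemma is the main step. Repeated use of Stein's identity goes back to \citet{Barbour}; here each repetition gains a factor $\eta$.

\begin{lemma}\label{l:stein}
Suppose Assumption \ref{a3} holds, $d\le N^{2/3-\delta}$, $\theta\le1$ and $N^{-1/3}\lesssim t\le1$. If $t^k|\nabla^k\psi(x)|^2\le(k+1)!$ for all $x$ and all $k\ge0$, then
\[
|\cS(\psi)|\lesssim\theta+\eta t^{-1/2}.
\]
\end{lemma}

\begin{proof}
Note that $\rho\le N^{-1/6}\eta$, so $\rho t^{-1/2}\lesssim\eta$. Let $m=\lceil2/\delta\rceil+1$, so that $N\eta^m\le\eta$. Let $\rho_*\lesssim\rho$ be the largest possible value of $|D_{ab}V|$, and define
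\[
[\psi]_k^2=E\max_{0\le i\le k}\ \sup_{|x-V|\le\rho_*}t^i|\nabla^i\psi(x)|^2,\qquad
\psi_{j,q}(x)=\langle\nabla^{q-1}\psi(x),v_j^{\otimes q}\rangle .
\]
In the first two steps, $\psi$ is an arbitrary smooth map.

\emph{First, we expand $\cS(\psi)$.} We claim that there are constants $c_{j,q}=O(n)$, not depending on $\psi$, such that
\begin{equation}\label{eq:expand}
\cS(\psi)=\sum_{q=3}^m\sum_jc_{j,q}E\psi_{j,q}(V)+O(\eta t^{-1/2}[\psi]_m).
\end{equation}
For a family $g=(g_j)$ with one cell statistic per cell, and $1\le q\le m$, let
\[
I_q(g)=\sum_j\Cov\{g_j,\psi_{j,q}(V)\}.
\]
Then $EV'\psi(V)=I_1(\xi)$. Apply \eqref{eq:cov} to each covariance in $I_q(g)$. For $a\in S_j$ and $b\in S_k$, expand $D_{ab}\psi_{j,q}(V)$ by Taylor's formula to order $m-q$ in the increment $v_jD_{ab}\xi_j+v_kD_{ab}\xi_k$. The remainders contribute in total
\[
O(N\rho^{m+1}t^{-m/2}[\psi]_m)=O(\eta[\psi]_m).
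\]
Group the other terms by the powers $r$ of $D_{ab}\xi_j$ and $r'$ of $D_{ab}\xi_k$, where $1\le r+r'\le m-q$.

The terms with $r'=0$ give
\begin{equation}\label{eq:diag}
\sum_jEg_j^{(r)}\,E\psi_{j,q+r}(V)+I_{q+r}(g^{(r)}),\qquad
g_j^{(r)}=\frac1{2N\,r!}\sum_{a\in S_j,\,b\notin S_j}D_{ab}g_j^\circ\,(D_{ab}\xi_j)^r .
\end{equation}
By Lemma \ref{l:cell}, each $g_j^{(r)}$ is a cell statistic. In particular its mean is $O(n)$.

For $r'\ge1$, put $\nu=q+r+r'$. These terms give $E\langle\nabla^{\nu-1}\psi(V),\Lambda\rangle$, where
\[
\Lambda=\sum_{j\ne k}\lambda_{jk}\,v_j^{\otimes(q+r)}\otimes v_k^{\otimes r'},\qquad
\lambda_{jk}=\frac1{2N\,r!\,r'!}\sum_{a\in S_j,\,b\in S_k}D_{ab}g_j^\circ\,(D_{ab}\xi_j)^r(D_{ab}\xi_k)^{r'} .
\]
Since $|\lambda_{jk}|\lesssim n^2/N$, the matrix $\lambda$ has $|\lambda|\lesssim n$. Lemma \ref{l:geom} gives $|\Lambda|\le\|L_{q+r}\|\,\|L_{r'}\|\,|\lambda|\lesssim\rho^{\nu-2}$. The contribution is thus $O(\eta^{\nu-2}t^{-1/2}[\psi]_m)$, which belongs to the error in \eqref{eq:expand} when $\nu\ge3$.

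The case $\nu=2$ occurs only for $q=r'=1$ and $r=0$. By Lemma \ref{l:cell}(a), $\lambda_{jk}$ is $n_jn_k/N$ times the integral of a bounded kernel against a product of copies of $\mu_j$ and $\mu_k$. An exchange therefore alters only two rows and two columns of $\lambda$, and each entry by $O(n/N)$. The change in one row or column alters $\Lambda$ by
\[
O(\rho\,\|L_1\|\,J^{1/2}n/N)=O(\rho N^{-1/2}).
\]
Lemma \ref{l:perm}(a) gives $E|\Lambda-E\Lambda|^2\lesssim\rho^2$. We may thus replace $\Lambda$ by $E\Lambda$ at a cost of $O(\eta t^{-1/2}[\psi]_m)$.

Start from $I_1(\xi)$, and repeat this expansion for each $I_{q+r}$ produced by \eqref{eq:diag}. The index increases each time, and $I_m$ consists of a remainder only. So the number of steps is bounded in terms of $m$. The first derivative of $\psi$ appears with a constant coefficient only in the first step. By \eqref{eq:cov}, that coefficient is
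\[
\sum_jE\xi_j^{(1)}\,v_j\otimes v_j+E\Lambda=\sum_jv_j\otimes\Cov(\xi_j,V)=I .
\]
This term equals $E\dv\psi(V)$, and \eqref{eq:expand} follows.

\emph{Next, we iterate the expansion.} Let
\[
\kappa_q=\sum_jc_{j,q}v_j^{\otimes q},\qquad \cR\psi=\sum_{q=3}^m\sum_jc_{j,q}\psi_{j,q-1}v_j .
\]
The double sum in \eqref{eq:expand} is $E\dv\cR\psi(V)$, so
\begin{equation}\label{eq:rec}
\cS(\psi)=EV'\cR\psi(V)-\cS(\cR\psi)+O(\eta t^{-1/2}[\psi]_m).
\end{equation}
The $q$th term of $\cR\psi$ is the image of $\nabla^{q-2}\psi$ under $L_1\operatorname{diag}(c_{\cdot,q})L_{q-1}'$, an operator of norm $O(\rho^{q-2})$. Hence $[\cR\psi]_k\lesssim\eta[\psi]_{k+m}$. Since $\Cov(V)=I$, the second bound in Lemma \ref{l:geom} gives $E|\kappa_q[V]|^2=|\kappa_q|^2\lesssim\theta^2\rho^{2(q-3)}$. The $q$th term of $EV'\cR\psi(V)$ therefore satisfies
\begin{equation}\label{eq:qterm}
\big|E\langle\kappa_q[V],\nabla^{q-2}\psi(V)\rangle\big|\lesssim\theta\eta^{q-3}t^{-1/2}[\psi]_m .
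\end{equation}
Apply \eqref{eq:rec} to $\psi,\cR\psi,\ldots,\cR^{m-1}\psi$. The remaining term obeys the trivial bound $|\cS(\cR^m\psi)|\le2d^{1/2}t^{-1/2}[\cR^m\psi]_1$, and $d^{1/2}\eta^m\le\eta$. We obtain, for every smooth $\psi$,
\begin{equation}\label{eq:crude}
|\cS(\psi)|\lesssim(\theta+\eta)t^{-1/2}[\psi]_{m^2+1}.
\end{equation}

\emph{Finally, we remove the factor $t^{-1/2}$ from $\theta$.} Let $\psi$ be as in the statement. Apply \eqref{eq:crude} to $\cR\psi$, and \eqref{eq:qterm} for $q\ge4$. Then \eqref{eq:rec} becomes
\[
\cS(\psi)=E\langle\kappa_3[V],\nabla\psi(V)\rangle+O(\eta t^{-1/2}).
\]
Let $\phi(x)=\kappa_3[x]\psi(x)$ and $\bar\kappa_3=E\kappa_3[V,V]$. Then $\dv\phi(x)=\langle\kappa_3[x],\nabla\psi(x)\rangle+\bar\kappa_3'\psi(x)$, so
\[
E\langle\kappa_3[V],\nabla\psi(V)\rangle=E(\kappa_3[V,V]-\bar\kappa_3)'\psi(V)-\cS(\phi).
\]
The first term is $O(\theta)$ by Lemma \ref{l:mom}(c). For the second, \eqref{eq:U} gives $\|\kappa_3[x]\|\lesssim\max_j|v_j'x|$, and Lemma \ref{l:geom} gives $|\kappa_3[x]|\lesssim\rho|x|$. By the product rule and the sixth moments in Lemma \ref{l:mom}(a),
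\[
[\phi]_{m^2+1}\lesssim\{E\max_j(v_j'V)^2\}^{1/2}+\rho\lesssim J^{1/6}\rho\le\eta .
\]
So \eqref{eq:crude} gives $|\cS(\phi)|\lesssim\eta t^{-1/2}$.
\end{proof}

The next lemma removes the added noise on convex sets. It requires $\epsilon d^{1/4}$ to be small, although the noise has length about $\epsilon d^{1/2}$. Convexity and added Gaussian noise are also combined by \citet{Zhilova}.

\begin{lemma}\label{l:smooth}
There is an absolute constant $C$ such that every random vector $X$ in $\mathbb R^d$ satisfies
\[
\Dc(X,Z)\le\TV(X+\epsilon Z,Z)+C\log(2d)\TV(X+\epsilon Z,X+2\epsilon Z)+C(\epsilon d^{1/4})^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $B$ be convex and nonempty. Let $r=\epsilon^{1/2}d^{-1/8}$, so that $\epsilon/r=rd^{1/4}=(\epsilon d^{1/4})^{1/2}$. Convex sets have Gaussian surface area at most $4d^{1/4}$ \citep[Theorem 4]{Ball}. Hence the outer and inner $r$-parallel sets $B^{r}$ and $B^{-r}$ differ from $B$ by at most $4rd^{1/4}$ in Gaussian measure. It suffices to compare $P(X\in B)$ with $P(X+\epsilon Z\in B^{\pm r})$.

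If $X\notin B$, there is a unit vector $e=e(X)$ with $e'(y-X)\le0$ for all $y\in B$. Then $X+\epsilon Z\in B^{-r}$ forces $\epsilon e'Z\le-r$. Thus
\[
P(X\in B)\ge P(X+\epsilon Z\in B^{-r})-\epsilon/r .
\]

For the other direction, let $a_k$ be the distance from $X+k\epsilon Z$ to $B$, for $k=0,1,2$. The distance function is convex, so
\[
a_2-a_1\ge a_1-a_0\ge\epsilon e'Z,
\]
where $e$ is now a subgradient at $X$, with $|e|\le1$. The function $f(a)=\log\{1+\min(a/r,2d^{1/2})\}$ is nondecreasing and $1/r$-Lipschitz. So $f(a_2)-f(a_1)\ge-\epsilon|e'Z|/r$ always.

On the event $H=\{a_0=0,\ r\le a_1\le rd^{1/2}\}$ we have $a_2\ge2a_1$, and hence $f(a_2)-f(a_1)\ge\log(3/2)$. Taking expectations gives
\[
\log(3/2)\,P(H)\le\log(1+2d^{1/2})\TV(X+\epsilon Z,X+2\epsilon Z)+\epsilon/r .
\]
Also $P(a_0=0,\,a_1>rd^{1/2})\le P(\epsilon|Z|>rd^{1/2})\le\epsilon/r$. Therefore
\[
P(X\in B)\le P(X+\epsilon Z\in B^r)+P(H)+\epsilon/r .\qedhere
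\]
\end{proof}

The last lemma serves the converses.

\begin{lemma}\label{l:sep}
If real variables $X$ and $Y$ have variances at most $\sigma^2$, then the Kolmogorov distance between them is at least $c\min\{1,(EX-EY)^2/\sigma^2\}$, for an absolute $c>0$.
\end{lemma}

\begin{proof}
Shift both so that $EY=0$, and call the distance $\gamma$. If $|EX|\ge4\sigma$, Chebyshev's inequality gives $\gamma\ge1/2$. Otherwise both second moments are at most $17\sigma^2$. Integrating the difference of the distribution functions then gives $|EX|\le\int\min(\gamma,17\sigma^2/x^2)\,dx=4\sigma(17\gamma)^{1/2}$.
\end{proof}

\subsection{Main Results}

We begin with the normal approximation. It holds for every $N$, so $M$ may grow with $N$.

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $d\le N^{2/3-\delta}$. For each of $\hat\tau_\rb$, $\hat\tau_\ca$ and $\hat\tau_\lo$,
\[
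\Delta(U,G)\le CM^C\big\{(T/N)^{1/2}+N^{-\delta/8}\big\},
\]
where $C$ depends only on $\delta$.
\end{theorem}

\begin{proof}
We may assume $\theta\le1$. We use the Ornstein--Uhlenbeck interpolation, as in \citet{Gotze}. Let $V_t=(1-t)^{1/2}V+t^{1/2}Z$. For Borel $f$ with $|f|\le1$, let $f_t(x)=Ef\{(1-t)^{1/2}x+t^{1/2}Z\}$. Then
\[
\frac d{dt}Ef(V_t)=-\frac{\cS(\nabla f_t)}{2(1-t)},\qquad |\nabla^kf_t|^2\le k!\Big(\frac{1-t}t\Big)^k .
\]
The inequality follows from the orthogonality of Hermite polynomials \citep[Lemma 4.3]{FangRollin}. Lemma \ref{l:stein} therefore applies to $\{t/(1-t)\}^{1/2}\nabla f_t$. For $N^{-1/3}\lesssim t_1\le t_2\le1$ it yields
\begin{equation}\label{eq:path}
\TV(V_{t_1},V_{t_2})\lesssim\int_{t_1}^{t_2}\frac{\theta+\eta t^{-1/2}}{\{t(1-t)\}^{1/2}}\,dt\lesssim\theta t_2^{1/2}+\eta\log N .
\end{equation}

We first bound $\Dt$. Let $\epsilon_1^2=\epsilon^2/\max(1,\|\Sigma\|)$, so that $N^{-1/3}\lesssim\epsilon_1^2$. In law, $\epsilon Z$ is the sum of $\epsilon_1\Sigma^{1/2}Z$ and an independent normal vector. Hence $\Dt(U,G)\le\TV(V_t,V_1)$ with $t=\epsilon_1^2/(1+\epsilon_1^2)$. By \eqref{eq:path}, this is $O(\theta+\eta\log N)$.

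For $\Dc(U,G)=\Dc(V,Z)$ we use Lemma \ref{l:smooth}. Note that $\epsilon^2d^{1/2}\le\eta$. For $k=1,2$, write
\[
V+k\epsilon Z=(1+k^2\epsilon^2)^{1/2}V_{s_k},\qquad s_k=\frac{k^2\epsilon^2}{1+k^2\epsilon^2}\le4\eta .
\]
By \eqref{eq:path} and \eqref{eq:gauss}, $\TV(V+\epsilon Z,Z)\lesssim\theta+\eta\log N$. With $a=\{(1+4\epsilon^2)/(1+\epsilon^2)\}^{1/2}$,
\[
\TV(V+\epsilon Z,V+2\epsilon Z)\le\TV(V_{s_1},V_\eta)+\TV(V_\eta,aV_\eta)+\TV(V_\eta,V_{s_2}).
\]
The outer terms are $O(\eta^{1/2})$ by \eqref{eq:path}. Conditioning on $V$ and using \eqref{eq:gauss}, the middle term is
\[
O\{\epsilon^2(d^{1/2}+\eta^{-1/2}E|V|)\}=O(\eta^{1/2}).
\]
Lemma \ref{l:smooth} now gives $\Dc(U,G)\lesssim\theta+\eta^{1/2}\log N+\eta^{1/4}\lesssim\theta+N^{-\delta/8}$.
\end{proof}

The condition $T=o(N)$ cannot be weakened for any set of effects.

\begin{theorem}\label{t:lower}
There are absolute constants $c>0$, $M$ and $N_0$ with the following property. Take a balanced design with $N\ge N_0$, a set $A$, and any of the three estimators. In each case below, some population with $p=1$ satisfies Assumptions \ref{a1}--\ref{a3} and the stated bound.

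(a) If $T\ge15N^{1/2}$, then $\Dt(U,G)\ge c\min(1,T/N)$.

(b) If $K\ge2$ and $A$ contains all effects, then $\Dc(U,G)\ge c\min(1,4^K/N)$.

(c) If $A$ contains all effects of an even order $r$ with $2\le r\le2K/3$, then
\[
\Dc(U,G)\ge c\min\Big\{1,\frac{T^{(r)}}{N\log N}\Big\}-\frac2N,\qquad T^{(r)}=\frac{K!}{\{(r/2)!\}^3(K-3r/2)!}.
\]
\end{theorem}

\begin{proof}
\emph{The population.} Fix $s\in\{0,\ldots,J-1\}$. Call $N'=10\lfloor N/40\rfloor$ of the units active, and split them into blocks of five. In each block, the outcomes in cell $j$ are $(2h_{js},-h_{js},-h_{js},1,-1)$ and the covariate is zero. The other units have outcome zero, and covariate $\pm\{N/(N-N')\}^{1/2}$ in equal numbers. Thus $x_i^2\le4/3$ and $x_iy_{ij}=0$. It follows that $\hat Y_j=\omega_j\hat Y_j^\rb$, where for the three estimators $\omega_j$ is
\[
1,\qquad 1+\bar x_j^2,\qquad 1+(n-1)^{-2}\sum_{i\ne i'\in S_j}x_ix_{i'} .
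\]
In every cell that contains an active unit, $1/3\le\omega_j\le3$.

Condition on the cells of the inactive units. This fixes the $\omega_j$, and the active units fill the $N'$ free places by a uniform permutation. Let $\langle\cdot\rangle$ denote the average over these places. Let $f_l$ equal $\omega_jh_{jl}$ at each place in cell $j$, and put $\tilde f_l=f_l-\langle f_l\rangle$. By Lemma \ref{l:perm}(c), $U$ has conditional mean zero, and
\begin{align*}
EU_lU_{l'}&=a_N\,E\big\{3\langle\tilde f_{l\oplus s}\tilde f_{l'\oplus s}\rangle+\langle\tilde f_l\tilde f_{l'}\rangle\big\},\\
EU_lU_{l'}U_{l''}&=b_NN^{-1/2}\,E\langle\tilde f_{l\oplus s}\tilde f_{l'\oplus s}\tilde f_{l''\oplus s}\rangle,
\end{align*}
where $a_N$ and $b_N$ lie between positive absolute constants.

The sets $S_j$ are exchangeable. So the $\langle f_l\rangle$ with $l\ne0$ are centered and uncorrelated, and $E\langle f_lf_{l'}\rangle=1_{\{l=l'\}}E\langle\omega^2\rangle$. An exchange alters $\langle f_l\rangle$ by $O(1/N)$, so its variance is $O(1/N)$. Consequently $\Sigma\succeq a_N\{1/9-O(1/N)\}I$, which gives Assumption \ref{a3}.

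Call a triple in $A^3$ admissible if $l\oplus l'\oplus l''=s$ and no entry equals $s$. Its entries are then distinct, and $f_{l\oplus s}f_{l'\oplus s}f_{l''\oplus s}=\omega^3$. So its third moment is at least $b_NN^{-1/2}\{1/27-O(N^{-1/2})\}$. Let $\kappa$ be the indicator tensor of a symmetric set of $T'$ admissible triples, and let $q(x)=\kappa[x,x,x]$. For large $N$,
\begin{equation}\label{eq:signal}
|\kappa|^2=T',\qquad Eq(U)\ge cT'N^{-1/2},\qquad Eq(G)=0 .
\end{equation}

(a) Choose $s$ with $T_3(s)=T$ and use all admissible triples. Then $T'\ge T-3d$. If $T<6d$, then \eqref{eq:T} would give $d^2<6N$ and so $T<15N^{1/2}$. Hence $T'\ge T/2$.

Let $\tilde q(x)=q(x)-3\bar\kappa'x$ with $\bar\kappa=E\kappa[U,U]$. Then
\[
\tilde q(U+\epsilon Z)=\tilde q(U)+3\epsilon(\kappa[U,U]-\bar\kappa)'Z+3\epsilon^2\kappa[U,Z,Z]+\epsilon^3q(Z).
\]
The tensor $\kappa$ vanishes on repeated indices, so the last three terms are centered. By Lemma \ref{l:mom}, all four terms have variance $O(T')$. The variable $\tilde q(G+\epsilon Z)$ is a third-order Hermite polynomial of a normal vector, with mean zero and variance $O(T')$. Lemma \ref{l:sep} and \eqref{eq:signal} give (a).

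(b) Take $s=0$ and all $T'=(J-1)(J-2)$ admissible triples. Let $\ell_j(x)=J^{-1/2}\sum_{l\ne0}h_{jl}x_l$. The functions $F_\pm=\sum_j(1\pm\ell_j)^4$ are convex, and $F_+-F_-=8J^{-1/2}q$. For one of them, therefore, the means under $U$ and $G$ differ by at least $cJ^{3/2}N^{-1/2}$.

Since $\sum_j\ell_j(x)^2=|x|^2$, we have $|\nabla F_\pm|^2\le16\sum_j(1+|\ell_j|)^6$. By Lemma \ref{l:mom} and the Gaussian Poincar\'e inequality, the variances under $U$ and $G$ are $O(J)$. The sublevel sets of $F_\pm$ are convex, so Lemma \ref{l:sep} gives (b).

(c) Take $s=0$. Projection does not increase $\Dc$, so we may assume that $A$ consists of the effects of order $r$. Then $T'=T^{(r)}$. The $\xi_j$ are exchangeable, so $\Sigma$ is a multiple of $I$ and $\bar\kappa=0$. For the coordinate vectors $e_l$, symmetry among the factors gives $\sum_l\kappa[e_l]^2=(T'/d)I$.

For symmetric $d\times d$ matrices $B_l$, Theorem 4.1 of \citet{Tropp} states that
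\[
P\Big(\Big\|\sum_lZ_lB_l\Big\|\ge x\Big)\le2d\exp\Big\{-x^2\Big/\Big(2\Big\|\sum_lB_l^2\Big\|\Big)\Big\}.
\]
So for $R=C(T'd^{-1}\log N)^{1/2}$, the convex set $B=\{x:\|\kappa[x]\|\le R\}$ has $P(G\notin B)\le2/N$.

The function $F(x)=q(x)+3R|x|^2$ is convex on $B$. Applying $\Dc$ to $B$ and to the sets $B\cap\{F\le y\}$ shows that the Kolmogorov distance between $F(U)$ and $F(G)$ is at most $2\Dc(U,G)+4/N$. Their means differ by $Eq(U)$. Their variances are $O(T'+R^2d)=O(T'\log N)$ by Lemma \ref{l:mom}. Lemma \ref{l:sep} completes the proof.
\end{proof}

\begin{corollary}\label{c:sets}
For balanced designs and each of the three estimators, the following statements hold.

(a) If $d\le N^{2/3-\delta}$, the estimator is jointly normal on $A$ if and only if $T=o(N)$.

(b) Joint normality always requires $d=o(N^{2/3})$. If $n$ is bounded, it holds on some sets of $\lfloor N^{2/3-\delta}\rfloor$ effects.

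(c) The estimator is jointly normal on the set of all effects if and only if $4^K=o(N)$.

(d) Let $K\to\infty$ and $K^{-1}\log_2N\to\gamma<\infty$. Let $A$ consist of the effects of order at most $\alpha K$, where $0<\alpha\le1/2$. Put
\[
g(\alpha)=-\tfrac{3\alpha}2\log_2\tfrac\alpha2-\big(1-\tfrac{3\alpha}2\big)\log_2\big(1-\tfrac{3\alpha}2\big).
\]
Joint normality holds if $g(\alpha)<\gamma$ and fails if $g(\alpha)>\gamma$.

In (c) and (d), the failure already occurs on convex sets.
\end{corollary}

\begin{proof}
Parts (a)--(c) follow from Theorems \ref{t:upper} and \ref{t:lower}, inequality \eqref{eq:T} and Example \ref{ex:sets}.

For (d), weight each triple of subsets by $x$ raised to the sum of their sizes, where $0<x\le1$. Sum over all triples with symmetric difference $s$. A factor outside $s$ contributes $1+3x^2$, and a factor in $s$ contributes $3x+x^3\le1+3x^2$. Hence $T\le x^{-3\alpha K}(1+3x^2)^K$, which equals $2^{g(\alpha)K}$ at $x^2=\alpha/(2-3\alpha)$.

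If $g(\alpha)<\gamma$, then eventually $T\le N^{1-3\delta}$ for some $\delta>0$. So $d\le N^{2/3-\delta}$ by \eqref{eq:T}, and Theorem \ref{t:upper} applies. If $g(\alpha)>\gamma$, use Theorem \ref{t:lower}(c) with $r=2\lfloor\alpha K/2\rfloor$. Stirling's formula gives $T^{(r)}=2^{g(\alpha)K+o(K)}$.
\end{proof}

With bounded replication $\gamma=1$, and the threshold in (d) is $\alpha\approx0.126$. This corresponds to about $N^{0.547}$ effects.

So far we have used the exact mean and covariance of each estimator. We now return to the limit in \citet{Lu}. Let $G_\res\sim N(0,\Sigma_\res)$. We say that $\hat\tau$ \emph{has the fixed-$K$ limit on $A$} if
\[
\Delta\{N^{1/2}(\hat\tau-\tau),\,G_\res\}\to0
\]
for every sequence of populations satisfying Assumptions \ref{a1} and \ref{a2} and $\Sigma_\res\succeq I/M$, with $M$ fixed.

\begin{theorem}\label{t:limit}
(a) If $4^K=o(N)$, then $\hat\tau_\ca$ has the fixed-$K$ limit on every $A$, including the set of all effects. For balanced designs with $n\ge2$, this condition is necessary whatever $A$ is.

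(b) If $T=o(N)$ and $d=o(n^2)$, then $\hat\tau_\lo$ has the fixed-$K$ limit on $A$. For balanced designs with $n\ge3$, both conditions are necessary.
\end{theorem}

\begin{proof}
\emph{First, we compare covariances.} Let $\bar R_j$, $\bar y_j$ and $\bar e_j$ be the means over $S_j$ of the centered variables $R_{ij}$, $y_{ij}$ and $x_iy_{ij}-\beta_j$. Write $\hat Y_j-\bar Y(z_j)=\bar R_j+Q_j/n$. Then
\[
Q_j^\ca=n\big(|\bar x_j|^2\bar y_j-\bar x_j'\bar e_j\big).
\]
Inclusion and exclusion over coincident indices shows that $n(Q_j^\lo-Q_j^\ca)$ is a cell statistic. For both estimators, therefore,
\[
\max_{a,b}|D_{ab}Q_j|\lesssim|\bar x_j|+|\bar e_j|+1/n .
\]
The right side has second moment $O(1/n)$. Since only $O(nN)$ exchanges affect $Q_j$, Lemma \ref{l:perm}(a) gives $\Var Q_j\lesssim1$.

By Lemma \ref{l:perm}(b) and (c), products of three or four centered means have expectation $O(n^{-2})$. Together with $\Var(Q_j^\lo-Q_j^\ca)\lesssim1/n$, this gives $|\Cov(n\bar R_j,Q_j)|\lesssim1$. For a cell statistic $g$ of another cell, \eqref{eq:cov} gives $|\Cov(g,Q_j)|\lesssim n^{3/2}/N$.

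Thus $\Sigma-\Sigma_\res=L_1(B_1+B_2)L_1'$, where $B_1$ is diagonal with $\|B_1\|\lesssim1$, and $|B_2|\lesssim n^{1/2}$. As $\|L_1\|^2\le1/n$,
\begin{equation}\label{eq:covdiff}
|\Sigma-\Sigma_\res|\lesssim d^{1/2}/n+n^{-1/2}.
\end{equation}

\emph{Next, we compare means.} Let $m_j=N^{-1}\sum_i|x_i|^2y_{ij}$. Lemma \ref{l:perm}(c) gives an exact bias, of the kind computed by \citet{Chang}:
\begin{equation}\label{eq:bias}
\frac{EQ_j^\ca}n=\frac{N-n_j}{n_j(N-1)}\Big\{\frac{N-2n_j}{n_j(N-2)}-1\Big\}m_j
=-\frac{N(N-n_j)(n_j-1)}{n_j^2(N-1)(N-2)}\,m_j .
\end{equation}
The bias of $\hat Y_j^\lo$ is $O(1/N)$. Indeed, for a random triple of distinct units, $E(x_{i_1}\mid i_2,i_3)=-(x_{i_2}+x_{i_3})/(N-2)$. By the orthogonality of the columns $h_l$,
\begin{equation}\label{eq:meandiff}
N^{1/2}|E\hat\tau_\ca-\tau|\lesssim JN^{-1/2},\qquad N^{1/2}|E\hat\tau_\lo-\tau|\lesssim N^{-1/2}.
\end{equation}

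\emph{Sufficiency.} The condition in (a) implies both conditions in (b). Under the latter, $d^{7/2}\le TJd^{1/2}=o(N^2)$, so $d=o(N^{4/7})$. By \eqref{eq:covdiff}, Assumption \ref{a3} eventually holds with $2M$ in place of $M$. Theorem \ref{t:upper} with $\delta=2/21$ gives $\Delta(U,G)\to0$. Now combine \eqref{eq:gauss}, \eqref{eq:covdiff} and \eqref{eq:meandiff}.

\emph{Necessity in (a).} Take the outcomes from the proof of Theorem \ref{t:lower}, with $s\in A$. Let the covariate be proportional to $(0,1,-1,0,0)$ on each block, and zero elsewhere. Then $\beta_j=0$, so $\Sigma_\res$ is the unadjusted covariance, which was bounded below in that proof. Also $m_j=-h_{js}$. By \eqref{eq:bias}, coordinate $s$ of $N^{1/2}(\hat\tau_\ca-\tau)$ has mean at least $J/(2N^{1/2})$. Its variance is bounded, so Lemma \ref{l:sep} bounds the distance below by $c\min(1,4^K/N)$.

\emph{Necessity in (b).} Suppose first that $d=o(n^2)$ but $T/N\not\to0$. The population in Theorem \ref{t:lower}(a) has $\beta_j=0$, so again $\Sigma_\res$ is bounded below. By \eqref{eq:gauss}, \eqref{eq:covdiff} and \eqref{eq:meandiff}, the lower bound of that theorem carries over to $G_\res$, up to $o(1)$.

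Suppose instead that $d/n^2$ is bounded away from zero along a subsequence. Then $n^2/N\to0$ and $J\to\infty$. Let $Y_i(z_j)=y_i$ for all $j$, with $(x_i,y_i)$ taking the four values in $\{-1,1\}^2$ equally often. By exchangeability,
\[
\Sigma=4n^{-1}\{\Var(n\hat Y_1^\lo)-\Cov(n\hat Y_1^\lo,n\hat Y_2^\lo)\}I,
\]
and $\Sigma_\res$ is the same expression with $\hat Y^\rb$.

These moments are $n^2$ times averages of expectations of bounded functions of at most six units. Sampling with replacement therefore changes them by $O(n^2/N)=o(1)$. Under such sampling the covariances vanish, and the three sums in
\[
n\hat Y_1^\lo=\sum_iy_i-\frac{n-2}{(n-1)^2}\sum_{i_1\ne i_2}x_{i_1}x_{i_2}y_{i_2}+\frac1{(n-1)^2}\sum_{\text{distinct}}x_{i_1}x_{i_2}y_{i_3}
\]
are uncorrelated. The second term has variance $n(n-2)^2/(n-1)^3\ge1/4$. Hence $\Sigma-\Sigma_\res\succeq I/(2n)$ eventually.

The squared norms of $N^{1/2}(\hat\tau_\lo-\tau)$ and $G_\res$ thus have means at least $d/(2n)$ apart. Their variances are $O(d)$, by Lemma \ref{l:mom}(b) for the former. By Lemma \ref{l:sep}, the distance over Euclidean balls does not tend to zero.
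\end{proof}

The proof shows that the conditions in Theorem \ref{t:limit}(b) force $d=o(N^{4/7})$. Every such $d$ is attainable: take $J$ of order $N^{5/7}$ and a set from Example \ref{ex:sets}.

The gain in precision also extends to joint statements. The fitted values $x_i'\beta_j$ are orthogonal to all the residuals, so $N\Cov(\hat\tau_\rb)-\Sigma_\res$ is itself a covariance matrix. Adding an independent normal vector to a centered normal vector cannot raise the probability of a convex set symmetric about the origin \citep{Anderson}. Under the conditions of either part of Theorem \ref{t:limit}, the corresponding adjusted estimator therefore satisfies
\[
P(\hat\tau-\tau\in B)\ge P(\hat\tau_\rb-\tau\in B)-o(1)
\]
uniformly over all such sets $B\subset\mathbb R^d$.

\section{Concluding Remarks}\label{sec:end}

The joint normality of many estimated factorial effects is decided by the products of three chosen columns, and covariate adjustment leaves this criterion unchanged. Adjustment does alter the mean and the covariance. Theorem \ref{t:limit} says exactly when these alterations can be ignored.

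Assumption \ref{a2} is stronger than the bounded fourth moments used by \citet{Lu}, although Theorem \ref{t:upper} lets $M$ grow. Some strengthening is unavoidable. Take $n=1$ and a set from Example \ref{ex:sets} with $d=\lfloor N^{3/5}\rfloor$, so that $T=o(N)$. Let the outcomes be the same in all cells, equal to $\pm N^{1/4}$ for two units and to $\pm1$ in equal numbers for the rest. The fourth moments are bounded. For the unadjusted estimator and the cell $j$ that holds the largest outcome, $u_j'U/\rho=2\rho N^{1/4}+O_P(1)$, which is of order $N^{1/20}$. The convex set $\{x:\max_j|u_j'x|\le\rho\log N\}$ thus has probability tending to zero under $U$ and to one under $G$.

Several questions remain. First, we do not know the weakest moment condition. Second, sufficiency of $T=o(N)$ is open when $d=N^{2/3-o(1)}$, and we do not claim that the remainder $N^{-\delta/8}$ is optimal. Third, for a general $A$ our converse uses $\Dt$; for convex sets alone we have proved it only for the families in Corollary \ref{c:sets}(c) and (d). Finally, feasible confidence regions require conservative covariance estimators in these dimensions, which we have not studied.

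\end{document}
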